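# Diffusion models for log-concave textures: Strong solutions and exact limiting Wasserstein errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional diffusion model turns white noise into an image of any size, using a number of steps and a receptive field that do not depend on that size. We ask which textures can be produced in this way. For Gaussian textures, the answer can be read off the power spectrum. We prove that the same holds for every stationary log-concave field on $\mathbb Z^D$, without assuming smoothness, strong convexity or decay of correlations.

First, the time-reversed noising process is a strong solution of the backward SDE if and only if the spectrum is absolutely continuous. A log-concave field is therefore Bernoulli, in the sense of ergodic theory, exactly in that case. Second, the squared per-pixel Wasserstein error of patch-based DDPM and DDIM samplers converges to the mass of the singular part of the spectrum, and no translation-equivariant generator does better. Third, for Markov fields with bounded spectrum, accuracy $\gamma$ is reached with $\tilde O(1/\gamma)$ steps and patches of side $\tilde O(\gamma^{-4})$.

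## 1. Introduction

Diffusion models generate data by undoing a gradual addition of noise, either stochastically or along a deterministic flow (Ho et al., 2020; Song et al., 2021a,b). Their output departs from the data for four reasons. The sampler starts from white noise (*initialization error*), takes finitely many steps (*discretization error*), stops at a positive noise level (*truncation error*), and uses an imperfect denoiser (*score approximation error*).

Pierret and Galerne (2025) computed the first three errors exactly for Gaussian data. Sharp Gaussian analyses have since been developed by Hurault et al. (2026) and Perbost et al. (2026). For the Gaussian microtextures of Galerne et al. (2011), the squared errors are sums over frequencies. The error per pixel thus depends only on the power spectrum, and it stays small on arbitrarily large images.

This is a strong property of a texture. It says that an infinite image is close to a local function of white noise. Outside the Gaussian family, the power spectrum gives no such guarantee: some ergodic fields have the spectrum of white noise and cannot be approached by any convolutional generator. The known Wasserstein bounds with constants uniform in the image size rely on strong convexity of the energy, possibly after a perturbation (Gao et al., 2025; Stéphanovitch, 2026). So do the known guarantees for local denoisers (Gottwald et al., 2025).

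We show that convexity alone is enough. **For every stationary log-concave texture**, we obtain the following results.

- The texture is the sum of two independent fields, which carry the absolutely continuous and the singular parts of its spectrum. The first is a function of the noise driving its backward SDE. The second is independent of any i.i.d. field (Theorem 1).
- We bound the four errors uniformly in the image size. The limiting error is exactly the standard deviation of the singular component, and this is optimal among all generators (Theorem 2).
- For Markov textures, we bound the necessary patch size by means of an area law for log-concave vectors (Theorem 3).

The main difficulty is to exclude structure that a nonlinear denoiser can detect at very high noise but that the covariance does not show. We do so with the estimate of Guan (2024) that led to the solution of Bourgain's slicing problem (Klartag and Lehec, 2025a).

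**Plan of the paper:** Section 2 defines textures and samplers. Section 3 treats the backward SDE on the infinite lattice, and Section 4 the Wasserstein errors. Section 5 studies the score error caused by a finite receptive field. Section 6 discusses limitations. All proofs are in the appendices.

## 2. Preliminaries: Convolutional Diffusion Models for Stationary Textures

**Textures.** A *texture* is a centered stationary field $X=(X_x)_{x\in\mathbb Z^D}$ with values in $\mathbb R^c$ and $\sigma^2=\mathbb E|X_0|^2<\infty$. We write $|\cdot|$ for the Euclidean and Frobenius norms. For a stationary field $Z$, let $\|Z\|=(\mathbb E|Z_0|^2)^{1/2}$. The per-pixel Wasserstein distance (Gray et al., 1975) is

$$\overline W_2(Z,Z')=\inf\|Z-Z'\|,$$

where the infimum runs over jointly stationary couplings. Throughout, $B=\{1,\dots,R\}^D$, and $Z_B$ is the restriction of $Z$ to $B$.

**Spectrum.** Write $\mathbb E[X_xX_y^{\top}]=\int e^{i\langle x-y,\omega\rangle}M(d\omega)$, where $M$ is a matrix-valued measure on the torus $\mathbb T^D$. The power spectrum is

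$$\nu=\operatorname{tr}M=f(\omega)\,d\omega+\nu_{\rm s},\qquad \sigma_{\rm s}^2=\nu_{\rm s}(\mathbb T^D).$$

Here $d\omega$ is the uniform probability measure and $\nu_{\rm s}$ is singular. Periodic patterns contribute atoms to $\nu_{\rm s}$.

Let $E$ be a symmetric null set carrying $\nu_{\rm s}$. By Fejér approximation of continuous functions, there are real, finitely supported filters $k_j$ with

$$|\hat k_j|\le1,\qquad \hat k_j\to\mathbf 1_E\ \text{ in }L^2(\nu+d\omega).\tag{1}$$

In particular $|k_j|^2=\sum_xk_j(x)^2\to0$. Set $X^{\rm s}=\lim k_j\star X$ and $X^{\rm ac}=X-X^{\rm s}$. These fields are uncorrelated, and their spectra are $\nu_{\rm s}$ and $f\,d\omega$.

**Generators.** A *factor of white noise* is a field of the form $\hat X_x=\Psi((\xi_{x+z})_z)$, where $\Psi$ is measurable and $\xi$ is i.i.d. with values in a standard Borel space. This covers every translation-equivariant generator, whatever its depth or receptive field. A nonconstant factor of white noise is *Bernoulli*, meaning isomorphic to an i.i.d. field (Ornstein and Weiss, 1987).

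**Denoisers.** Let $G$ be an independent standard Gaussian white noise and $Y^t=X+\sqrt t\,G$. Dividing by $\sqrt{1+t}$ gives the variance preserving convention. The ideal denoiser, the ideal patch denoiser and their discrepancy are

$$m_t(Y^t)=\mathbb E[X\mid Y^t],\qquad m_t^B(Y_B^t)=\mathbb E[X_B\mid Y^t_B],\qquad \eta_R(t)^2=\frac{\mathbb E|m_t^B(Y_B^t)-m_t(Y^t)_B|^2}{|B|}.$$

A map $\varphi$ from patches to patches acts on a whole image by averaging over overlapping patches, as in Bar-Tal et al. (2023):

$$F_\varphi(y)_x=\frac1{|B|}\sum_{z\in B}\varphi\big((y_{x-z+w})_{w\in B}\big)_z.$$

**Samplers.** Fix $T>\varepsilon>0$ and $N\ge1$. Put $h=\log(T/\varepsilon)/N$ and $t_k=Te^{-kh}$, and choose $\rho\in[e^{-h},e^{-h/2}]$. Given patch denoisers $\varphi_k$ and independent white noises $G^k$, define

$$\hat Y^0=\sqrt T\,G^0,\qquad \hat Y^{k+1}=\rho\hat Y^k+(1-\rho)F_{\varphi_k}(\hat Y^k)+\sqrt{t_{k+1}-\rho^2t_k}\;G^{k+1}.\tag{2}$$

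The value $\rho=e^{-h}$ gives DDPM. The value $\rho=e^{-h/2}$ gives the deterministic DDIM scheme. The output $\hat Y^N$ is a factor of white noise.

## 3. Strong Solution of the Backward SDE

We begin with an obstruction that holds for all textures (proof in Appendix B.1).

**Proposition 1 (Error floor).** *For every texture $X$ and every square-integrable factor of white noise $\hat X$,*

$$\overline W_2(X,\hat X)^2\ge\sigma_{\rm s}^2+\overline W_2(X^{\rm ac},\hat X)^2.$$

In general there are further obstructions. The stationary Rudin–Shapiro process on $\mathbb Z$ takes values $\pm1$, is uncorrelated, and has only $O(R)$ words of length $R$ (Queffélec, 2010). It has $\sigma_{\rm s}=0$. Yet by Lemma 3 below it is at distance at least $1$ from every factor of white noise, so no generator improves on the zero image. The following assumption removes all such obstructions.

**Assumption 1 (Log-concavity).** *All finite-dimensional marginals of $X$ are log-concave.*

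The marginals may be degenerate. Examples include Gaussian fields, convolutions of i.i.d. log-concave noise with a texton, and stationary limits of Gibbs measures with convex energies or convex constraints.

Under Assumption 1, only the singular component remains visible at high noise. Define

$$\tau(S)=\sigma_{\rm s}^2+\int_{\{f>S\}}f\,d\omega,\qquad \iota(T)=\inf_{S>0}\Big\{\sqrt{\tau(S)}+KS\sqrt{c/T}\Big\},$$

where $K$ is the universal constant of Appendix B.2. Then $\iota(T)\to\sigma_{\rm s}$ as $T\to\infty$.

**Proposition 2 (Log-concave textures at high noise).** *Under Assumption 1, for all $T>0$ and $R\ge1$,*

$$W_2(Y_B^T,\sqrt T\,G_B)\le|B|^{1/2}\iota(T).$$

*Moreover, $\overline W_2(Y^T,\sqrt T\,G)\le\iota(T)$ and $\|m_{4T}(Y^{4T})\|\le2\iota(T)$.*

To write the backward SDE from infinite noise, we use the time $r=1/t$. Let $W$ be an independent field of standard Brownian motions, one per pixel, and put $\theta_r=rX+W_r$. Then $\theta_r/r$ is the noising process run backward, and it tends to $X$ as $r\to\infty$. It satisfies

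$$d\theta_r=m_{1/r}(\theta_r/r)\,dr+d\beta_r,\qquad\theta_0=0,\tag{3}$$

where $\beta$ is again a field of independent Brownian motions. This solution is *strong* if each $\theta_r$ is a function of $(\beta_u)_{u\le r}$.

**Theorem 1 (Strong solution and structure of log-concave textures).** *Under Assumption 1, the fields $X^{\rm ac}$ and $X^{\rm s}$ are independent, and $X^{\rm ac}$ is a factor of white noise. Furthermore, the following are equivalent:*

1. *The power spectrum of $X$ is absolutely continuous.*
2. *The process $\theta$ is a strong solution of (3).*
3. *The field $X$ is a factor of white noise, hence Bernoulli unless it is zero.*

The proof is in Appendix B.3. The independence statement often forces the spectrum to be absolutely continuous (proof in Appendix B.4).

**Corollary 1.** *Under Assumption 1, the three properties of Theorem 1 hold in each of these cases:*

- *The tail $\sigma$-field of $X$ is trivial.*
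- *We have $c=1$, and the law of $X_0$ given all other pixels is almost surely supported on exactly the same interval $J\ne\mathbb R$.*

**Remark.** The second case covers, after centering, every limit of periodic Gibbs measures with pixels in $[0,1]$ and a continuous, convex, translation-invariant energy of finite range. The total variation prior at any temperature is an example.

Theorem 1 also applies outside imaging. Scale the gaps $g_i$ of the circular $\beta$-ensemble to have mean one. Their law is log-concave, its potential has Hessian at least $\beta\operatorname{diag}(g_i^{-2})$, and $\mathbb Eg_i^2\le2$. The inequality of Brascamp and Lieb (1976) bounds their covariance by $(2/\beta)I$. Every limiting gap sequence is therefore a factor of white noise, for every $\beta>0$.

**Links with related work.** For Gaussian fields, the independence and the equivalence of 1 and 3 are classical, since $X^{\rm ac}$ is a linear filter of white noise. To our knowledge, Theorem 1 is new for log-concave fields. Bobkov and Madiman (2011) studied the entropy rate of log-concave processes and related entropy to the slicing problem. The independence behind Proposition 1 is a form of the disjointness of i.i.d. and zero-entropy processes (Furstenberg, 1967).

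Equation (3) is the stochastic localization process of Eldan (2013). The idea of using it to construct factors of i.i.d. is due to Nam et al. (2022), who treated the Ising model on trees. Its contraction property for log-concave measures in finite dimension is used by Klartag and Lehec (2025b); see also Alberts et al. (2025).

## 4. Exact Wasserstein Errors

We now study the sampler (2) with $1$-Lipschitz patch denoisers. Under Assumption 1, the ideal patch denoisers $m_t^B$ have this property. Each step is then nonexpansive for $\overline W_2$, so the four errors add up. Beyler and Bach (2025) use a decomposition of this kind in finite dimension.

**The initialization error.** By Proposition 2 it is at most $\iota(T)$. If $\sigma_{\rm s}=0$ and $f\le S$, this is at most $KS\sqrt{c/T}$. The horizon $T$ does not have to grow with the image.

**The discretization error.** A step of (2) is a DDIM step from $t_k$ to $\rho^2t_k$, followed by exact noising up to $t_{k+1}$. This splitting is close to that of Karras et al. (2022). It lets one finite-dimensional estimate cover all values of $\rho$ (proof in Appendix C.1).

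**Proposition 3 (Sum of the local errors).** *Let $X$ be a centered log-concave vector in $\mathbb R^n$, with noisy versions $Y^t$ and denoisers $m_t$. Then*

$$\sum_{k=0}^{N-1}W_2\Big(\rho Y^{t_k}+(1-\rho)m_{t_k}(Y^{t_k}),\;Y^{\rho^2t_k}\Big)\le(\mathbb E|X|^2)^{1/2}\,\frac{\log^{3/2}(T/\varepsilon)}N.$$

**The truncation error.** The coupling $(Y^\varepsilon,X)$ bounds it by $\sqrt{c\varepsilon}$.

**The score approximation error.** It has two parts. The patch size causes the error $\eta_R(t_k)$, which tends to zero as $R\to\infty$. Training causes the error

$$\delta_k^2=|B|^{-1}\,\mathbb E\big|\varphi_k(Y_B^{t_k})-m^B_{t_k}(Y_B^{t_k})\big|^2,$$

which is the excess denoising loss per pixel.

**Theorem 2 (Exact limiting error).** *Under Assumption 1, if the maps $\varphi_k$ are $1$-Lipschitz, then*

$$\sigma_{\rm s}\le\overline W_2(\hat Y^N,X)\le\iota(T)+\sigma\,\frac{\log^{3/2}(T/\varepsilon)}N+\sqrt{c\varepsilon}+h\sum_{k=0}^{N-1}\big(\eta_R(t_k)+\delta_k\big).\tag{4}$$

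*Take $\varphi_k=m_{t_k}^B$. Let $R\to\infty$, then $N\to\infty$, then $T\to\infty$ and $\varepsilon\to0$, using either upper or lower limits at each stage. Then*

$$\overline W_2(\hat Y^N,X)^2\longrightarrow\nu_{\rm s}(\mathbb T^D),\qquad \overline W_2(\hat Y^N,X^{\rm ac})\longrightarrow0.\tag{5}$$

The proof is in Appendix C.2. By Proposition 1, the first limit is the smallest error that any factor of white noise can have. On log-concave textures, patch-based diffusion is therefore an optimal generator. It removes the singular component and reproduces the full non-Gaussian law of the rest.

The same floor appears with the exact score of the whole image, which is the setting of Pierret and Galerne. There it is caused by the initialization alone (proof in Appendix C.3).

**Proposition 4 (Exact score on a finite image).** *Under Assumption 1, run (2) on $B$ with $m_{t_k}^B$ in place of $F_{\varphi_k}$. With the limits taken as in Theorem 2,*

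$$|B|^{-1}W_2(\hat Y^N,X_B)^2\longrightarrow\nu_{\rm s}(\mathbb T^D).$$

## 5. Study of the Score Approximation

Theorem 2 does not say how large the patches must be. We now answer this for textures with short-range interactions, which may still have long-range correlations.

Call $X$ *local with constant $b\ge1$* if, for every $R$, there is a random vector $U$ of dimension at most $bR^{D-1}$ such that:

- the vector $(U,X_B)$ is log-concave;
- the fields $X_B$ and $X_{B^c}$ are independent given $U$.

A log-concave Markov field of range $\ell\ge1$ is local with $b=2D\ell c$: take for $U$ its values on the inner boundary layer of $B$. The convolution of i.i.d. log-concave noise with a finitely supported texton is also local: take for $U$ the noise variables that influence both $B$ and $B^c$.

For discrete fields, the information carried by a boundary is at most proportional to its size. For real-valued fields this can fail, since one real number can encode a whole image. Log-concavity prevents this (proof in Appendix D.1).

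**Proposition 5 (Area law).** *Let $(U,X)$ be log-concave in $\mathbb R^q\times\mathbb R^n$. Let $V=\operatorname{tr}\operatorname{Cov}X$ and $Y=X+\sqrt u\,G$, with $G$ independent of $(U,X)$. For every $\alpha\in(0,1/2]$, the mutual information satisfies*

$$I(U;Y)\le q\log(1/\alpha)+\alpha n+2\alpha^2(n+V/u).$$

**Theorem 3 (Universal patch size).** *Let $X$ satisfy Assumption 1 and be local with constant $b$. For $R\ge2$,*

$$\eta_R(t)^2\le\frac{4t\,(b\log R+2c)}R+\frac{16\sigma^2}{R^2}.\tag{6}$$

*Suppose also that $\sigma_{\rm s}=0$ and $f\le1$. For every $\gamma\in(0,1/2)$, the sampler with ideal patch denoisers achieves $\overline W_2(\hat Y^N,X)\le\gamma$ with*

$$T=O(\gamma^{-2}),\qquad N=O\big(\gamma^{-1}\log^{3/2}(1/\gamma)\big),\qquad R=O\big(b\gamma^{-4}\log(b/\gamma)\big).$$

*The implied constants depend only on $c$.*

The proof is in Appendix D.2. Gottwald et al. (2025) obtain exponential decay in $R$ for smooth, strongly convex energies, at a rate that depends on the condition number. The decay in (6) is slower, but it is the same for all convex energies of a given range, including nonsmooth ones and hard constraints.

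## 6. Discussion and Limitations

The value in (5) is an exact limit. At finite $T$, $N$ and $R$ we have only the bounds (4), whereas closed formulas exist in the Gaussian case. We do not claim that the exponent $4$ in Theorem 3 is optimal.

Learned denoisers are required to be $1$-Lipschitz. This constraint does not exclude the ideal denoisers, but standard networks do not enforce it.

Mixtures are not covered, and Theorem 1 fails for them. A mixture of two white noises with different variances has a flat spectrum. It is not ergodic, so it is not a factor of white noise.

## 7. Conclusion

The power spectrum decides which log-concave textures can be generated from white noise, and it gives the exact error for the others. Patch-based diffusion samplers, stochastic or deterministic, attain this error. As a consequence, the Gaussian criterion for the Bernoulli property holds for all log-concave fields. Finding a comparable criterion for nonconvex Markov fields remains open.

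## A. Tools

### A.1. Known results in finite dimension

Here $X$ is a centered square-integrable vector in $\mathbb R^n$. The vector $Y^t=X+\sqrt t\,G$ has density $p_t$, score $s_t=\nabla\log p_t$ and denoiser $m_t$.

**(F1)** Log-concavity is preserved by linear maps, independent products and sums, and weak limits. A log-concave law has moments of all orders and a log-concave density on its affine hull (Borell, 1974).

**(F2)** Differentiating the Gaussian kernel gives $m_t(y)=y+ts_t(y)$ and $\nabla m_t(y)=\operatorname{Cov}(X\mid Y^t=y)/t$. Hence $-\nabla s_t\preceq I/t$. If $X$ is log-concave, then $\nabla s_t\preceq0$ by (F1), so $0\preceq\nabla m_t\preceq I$.

**(F3)** The identity of Guo et al. (2005) reads $I(X;Y^t)=\frac12\int_t^\infty\mathbb E|X-m_u(Y^u)|^2u^{-2}du$. Consequently

$$\mathcal K_t(X):=\mathrm{KL}(Y^t\,\|\,\sqrt t\,G)=\frac{\mathbb E|X|^2}{2t}-I(X;Y^t)=\frac12\int_t^\infty\mathbb E|m_u(Y^u)|^2\,\frac{du}{u^2}.$$

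For log-concave $X$, the Itô isometry for the posterior mean gives

$$\mathbb E|m_t(Y^t)|^2=\int_t^\infty\mathbb E|\operatorname{Cov}(X\mid Y^u)|^2\,\frac{du}{u^2}.$$

**(F4)** If $\mu$ has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/u$, then $W_2(\mu',\mu)^2\le2u\,\mathrm{KL}(\mu'\|\mu)$ for all $\mu'$. This is Talagrand's inequality (Otto and Villani, 2000).

**(F5)** There is a universal constant $C_0$ such that, for every compactly supported, centered log-concave $X$ with covariance $I$ and every $u>0$,

$$\mathbb E\operatorname{tr}\big[\operatorname{Cov}(X\mid Y^u)^2\big]\le C_0n.$$

This is Guan's bound (Guan, 2024; Klartag and Lehec, 2025a).

### A.2. From patches to fields

**Lemma 1.** *For square-integrable stationary fields,*

$$\overline W_2(Z,Z')^2\le\liminf_{R\to\infty}|B|^{-1}W_2(Z_B,Z'_B)^2.$$

*Proof.* Take an optimal coupling on $B$, extend it by zero, and move the origin to a uniformly chosen site of $B$. Any fixed window lies inside the shifted box with probability tending to one. These laws are therefore tight, and every weak limit is a stationary coupling of $Z$ and $Z'$. The cost at the origin is lower semicontinuous. ∎

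**Lemma 2.** *Let $\varphi$ be $1$-Lipschitz, with training error $\delta$ at noise level $t$.*

1. *For jointly stationary $Z,Z'$, we have $\|F_\varphi(Z)-F_\varphi(Z')\|\le\|Z-Z'\|$.*
2. *We have $\|F_\varphi(Y^t)-m_t(Y^t)\|\le\eta_R(t)+\delta$.*
3. *We have $\eta_R(t)\to0$ as $R\to\infty$.*
4. *Under Assumption 1, two jointly stationary copies $Y,Y'$ of $Y^t$ satisfy $\|m_t(Y)-m_t(Y')\|\le\|Y-Y'\|$.*

*Proof.* Jensen's inequality and stationarity give

$$\|F_\varphi(Z)-F_\varphi(Z')\|^2\le|B|^{-1}\mathbb E|\varphi(Z_B)-\varphi(Z_B')|^2\le\|Z-Z'\|^2.$$

In the same way, $\|F_\varphi(Y^t)-m_t(Y^t)\|^2\le|B|^{-1}\mathbb E|\varphi(Y_B^t)-m_t(Y^t)_B|^2$. The triangle inequality then gives 2.

For 3, suppose that $B$ contains the cube $Q$ of radius $j$ centered at $x$. Conditional expectations are nested projections, so

$$\mathbb E\big|\mathbb E[X_x\mid Y_B^t]-m_t(Y^t)_x\big|^2\le\mathbb E\big|\mathbb E[X_x\mid Y_Q^t]-m_t(Y^t)_x\big|^2.$$

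The right side does not depend on $x$, and it tends to zero as $j\to\infty$ by martingale convergence. For fixed $j$, the other sites form a vanishing fraction of $B$, and each contributes at most $\sigma^2$.

For 4, apply 1 and 2 to $\varphi=m_t^B$, which is $1$-Lipschitz by (F2), and let $R\to\infty$. ∎

## B. Proofs of Section 3

### B.1. Proposition 1: Error floor

**Lemma 3.** *Let $Z$ be a texture with $I(Z_B;Z_B+G_B)=o(|B|)$. Then every i.i.d. field $\xi$ that is jointly stationary with $Z$ is independent of $Z$. The hypothesis holds for $Z=X^{\rm s}$.*

*Proof.* Take $G$ independent of $(Z,\xi)$. Fix a cube $Q$, and let $B$ be tiled by $j$ translates of $Q$. Mutual information is superadditive over independent inputs. Together with data processing, this gives

$$j\,I(\xi_Q;Z_Q+G_Q)\le I(\xi_B;Z_B+G_B)\le I(Z_B;Z_B+G_B)=o(j).$$

Thus $\xi_Q$ is independent of $Z_Q+G_Q$. The characteristic function of $G_Q$ never vanishes, so $\xi_Q$ is independent of $Z_Q$. The cube $Q$ was arbitrary.

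Now let $Z=X^{\rm s}$. For every $u$, (1) gives $\|k_j\star(Z+\sqrt u\,G)-Z\|\to0$. Use this estimator away from the boundary of $B$, and zero near the boundary. It shows that the per-pixel minimum mean-square error on $B$ tends to zero. That error is at most $\sigma^2$, so (F3) and dominated convergence give the hypothesis. ∎

Let $\hat X$ be a factor of $\xi$. Any stationary coupling of $X$ and $\hat X$ extends to a stationary triple, by drawing $\xi$ from its conditional law given $\hat X$. By Lemma 3, the centered field $X^{\rm s}$ is independent of $\hat X$. It is also uncorrelated with $X^{\rm ac}$. Hence

$$\|X-\hat X\|^2=\sigma_{\rm s}^2+\|X^{\rm ac}-\hat X\|^2.\qquad∎$$

### B.2. Proposition 2: Log-concave textures at high noise

**Step 1: covariance equal to $SI$.** Let $Z$ be centered and log-concave in $\mathbb R^n$ with covariance $SI$. If $Z$ is compactly supported, scaling (F5) and inserting it in (F3) gives $\mathbb E|m_u|^2\le C_0S^2n/u$. Therefore

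$$\mathcal K_T(Z)\le\frac{C_0S^2n}{4T^2}.\tag{7}$$

For general $Z$, condition on large balls, restore the mean and covariance by affine maps, and use the lower semicontinuity of relative entropy.

**Step 2: covariance $\Sigma\preceq SI$.** Let $Z'$ be an independent centered Gaussian vector with covariance $SI-\Sigma$, and put $\tilde Y=Z+Z'+\sqrt T\,G$. By the chain rule and data processing,

$$I(Z+Z';\tilde Y)=I(Z;\tilde Y)+I(Z';\tilde Y\mid Z)\le I(Z;Z+\sqrt T\,G)+\frac{\mathbb E|Z'|^2}{2T}.$$

By (F3), this says $\mathcal K_T(Z)\le\mathcal K_T(Z+Z')$. Hence (7) still holds. With $K=\sqrt{C_0/2}$, (F4) gives

$$W_2(Z+\sqrt T\,G,\sqrt T\,G)\le KS\sqrt{n/T}.\tag{8}$$

**Step 3: textures.** Let $\Sigma$ be the covariance of $X_B$, with eigenvalues $\lambda_i$, and let $n=c|B|$. On the set $\{f\le S\}\setminus E$ we have $M(d\omega)\preceq SI\,d\omega$. Splitting the spectral integral along this set gives

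$$\Sigma\preceq SI+\Sigma',\qquad\Sigma'\succeq0,\qquad\operatorname{tr}\Sigma'=|B|\tau(S).$$

Taking the trace on the eigenspaces with $\lambda_i>S$ yields $\sum_i(\lambda_i-S)_+\le|B|\tau(S)$.

Define $Z$ by multiplying the components of $X_B$ on these eigenspaces by $\sqrt{S/\lambda_i}$. Then $Z$ is log-concave, its covariance is at most $SI$, and

$$\mathbb E|X_B-Z|^2=\sum_i\big(\sqrt{\lambda_i}-\sqrt S\big)_+^2\le|B|\tau(S).$$

Now (8) and the triangle inequality prove the first claim. Lemma 1 proves the second.

**Step 4: the denoiser.** The function $u\mapsto\mathbb E|m_u^B|^2$ is nonincreasing. Restricting the integral in (F3) to $[2T,4T]$ gives

$$\mathcal K_{2T}(X_B)\ge\frac{\mathbb E|m_{4T}^B|^2}{8T}.$$

On the other hand, take an optimal coupling of $Y_B^T$ and $\sqrt T\,G_B$, and add noise of variance $T$ to both. Convexity of relative entropy gives

$$\mathcal K_{2T}(X_B)\le\frac{W_2(Y_B^T,\sqrt T\,G_B)^2}{2T}.$$

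Thus $\mathbb E|m^B_{4T}|^2\le4|B|\iota(T)^2$. Let $R\to\infty$ and use Lemma 2.3. ∎

### B.3. Theorem 1: Strong solution and structure

Put $a_r=m_{1/r}(\theta_r/r)$. The Brownian bridges $\theta_u-(u/r)\theta_r$, $u\le r$, are independent of $(X,\theta_r)$. Hence $a_r=\mathbb E[X\mid\theta_u,\,u\le r]$.

It follows that the coordinates of $\beta_r=\theta_r-\int_0^ra_u\,du$ are continuous martingales in the filtration of $\theta$. They have the same brackets as those of $W$. By Lévy's theorem, $\beta$ is an i.i.d. field of Brownian motions. It is jointly stationary with $X$, and (3) holds.

**1 implies 2.** Fix $r_0>0$. Let $\theta$ and $\theta'$ be two copies of $(\theta_r)_{r\le r_0}$ that are conditionally independent given $(\beta_r)_{r\le r_0}$. They are jointly stationary and satisfy (3) with the same $\beta$. Therefore

$$\|\theta_r-\theta'_r\|\le z(r):=\int_0^r\|a_u-a'_u\|\,du.$$

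By Lemma 2.4, for almost every $r$,

$$z'(r)\le\frac{\|\theta_r-\theta_r'\|}r\le\frac{z(r)}r.$$

So $z(r)/r$ is nonincreasing. Since $\sigma_{\rm s}=0$, Proposition 2 gives $\|a_u\|\to0$ as $u\to0$. Hence $z(r)/r\to0$ as $r\to0$, and $z$ vanishes identically.

Two conditionally independent copies can coincide almost surely only if their conditional law is a point mass. Thus $\theta_{r_0}$ is a function of $(\beta_r)_{r\le r_0}$.

**2 implies 3.** The field $X=\lim\theta_r/r$ is a function of $\beta$, say $X_0=\Psi(\beta)$. By joint stationarity, $X_x$ is $\Psi$ applied to the shifted field.

**3 implies 1.** Apply Proposition 1 with $\hat X=X$.

**Structure.** By (F1), the field $X^{\rm ac}=\lim(X-k_j\star X)$ satisfies Assumption 1. Its spectrum is absolutely continuous, so it is a factor of the noise $\beta^{\rm ac}$ of its own backward SDE. This i.i.d. field is jointly stationary with $X^{\rm s}$. By Lemma 3 it is independent of $X^{\rm s}$, and so is $X^{\rm ac}$. ∎

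### B.4. Corollary 1

Since $k_j(x)\to0$ for each $x$, deleting finitely many terms of $(k_j\star X)_0$ does not change its limit. Thus $X_0^{\rm s}$ is tail measurable. In the first case it is constant, hence zero.

In the second case, $X_0^{\rm s}$ is a function of the pixels other than $0$. The law of $X_0$ given $X_0^{\rm s}$ is therefore a mixture of laws with support $J$, and it has support $J$. By Theorem 1, it is also the law of $X_0^{\rm ac}$ translated by $X_0^{\rm s}$. Since $J$ has an endpoint, $X_0^{\rm s}$ is constant. ∎

## C. Proofs of Section 4

### C.1. Proposition 3: Sum of the local errors

The computation uses the Bochner formula along the heat flow, in the spirit of Klartag and Putterman (2023). Write $V=\mathbb E|X|^2$, $m=m_u$, $s=s_u$, $H=-\nabla s\succeq0$ and $L=\Delta+s\cdot\nabla$. Expectations are taken under $p_u$.

Up to powers of $u$, the spatial derivatives of $m$ are cumulants of a $1/u$-strongly log-concave law. They are therefore bounded, locally uniformly in $u>0$. Together with (F1), this justifies the differentiations and integrations by parts below.

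**An energy estimate.** Both $p_u$ and $p_um$ solve the heat equation. Hence

$$\partial_um=\tfrac12\Delta m+s\cdot\nabla m.\tag{9}$$

If $\partial_u\psi=\frac12\Delta\psi+s\cdot\nabla\psi+\chi$, then integration by parts gives

$$\frac d{du}\mathbb E\psi^2=-\mathbb E|\nabla\psi|^2+2\,\mathbb E[\psi\chi].$$

Apply this to $\psi=\partial_jm_i$, for which $\chi=-(H\nabla m_i)_j$, and sum over $i$ and $j$. With $g(u)=\mathbb E|\nabla m|^2$, we get

$$-g'(u)=\mathbb E|\nabla^2m|^2+2\sum_i\mathbb E\langle H\nabla m_i,\nabla m_i\rangle.$$

Bochner's formula states that $\mathbb E|Lm|^2$ equals the same expression without the factor $2$. Therefore $-g'\ge\mathbb E|Lm|^2$, and $g$ is nonincreasing.

By (F2) and (F3), $\int_0^\infty g\le V$. For $0<u_1<u_2$,

$$\int_{u_1}^{u_2}u\,\mathbb E|Lm|^2\,du\le u_1g(u_1)+\int_{u_1}^{u_2}g\le\int_0^{u_2}g\le V.$$

Thus $e(u)=u\,\mathbb E|Lm|^2$ has integral at most $V$.

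**One step.** Fix $t=t_k$ and $t'=\rho^2t$. Let $y_u$ solve the probability flow ODE

$$\dot y_u=-\tfrac12s_u(y_u)=\frac{y_u-m_u(y_u)}{2u},\qquad y_t=Y^t.$$

The vector field is Lipschitz on $[t',t]$, and $y_u$ has law $p_u$. Variation of constants gives

$$y_{t'}=\rho y_t+\int_{t'}^t\frac{\sqrt{t'}}{2u^{3/2}}\,m_u(y_u)\,du,$$

where the weight has total mass $1-\rho\le h$.

By (9), $\frac d{du}m_u(y_u)=\frac12Lm(y_u)$. Replacing $m_u(y_u)$ by $m_t(y_t)$ in the integral therefore causes an $L^2$ error of at most

$$\frac h2\int_{t'}^t(\mathbb E|Lm|^2)^{1/2}du\le\frac h2\Big(\log\frac t{t'}\int_{t'}^te\Big)^{1/2}\le h^{3/2}\Big(\frac12\int_{t'}^te\Big)^{1/2}.$$

The last step uses $\log(t/t')\le2h$.

**Summation.** Almost every $u$ belongs to at most two of the intervals $[\rho^2t_k,t_k]$. By Cauchy–Schwarz, the errors sum to at most

$$h^{3/2}\sqrt{NV}=\sqrt V\,\frac{\log^{3/2}(T/\varepsilon)}N.\qquad∎$$

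### C.2. Theorem 2: Exact limiting error

The lower bound is Proposition 1. For the upper bound, put

$$d_k=\overline W_2(\hat Y^k,Y^{t_k}),\qquad l_k=\overline W_2\Big(\rho Y^{t_k}+(1-\rho)m_{t_k}(Y^{t_k}),\;Y^{\rho^2t_k}\Big).$$

By Lemma 2.1, the map $y\mapsto\rho y+(1-\rho)F_{\varphi_k}(y)$ does not increase $\overline W_2$. By Lemma 2.2, replacing $F_{\varphi_k}(Y^{t_k})$ by $m_{t_k}(Y^{t_k})$ in this map costs at most $h(\eta_R(t_k)+\delta_k)$. Adding the same independent noise to two fields does not increase their distance, and it turns the law of $Y^{\rho^2t_k}$ into that of $Y^{t_{k+1}}$. Hence

$$d_{k+1}\le d_k+h\big(\eta_R(t_k)+\delta_k\big)+l_k.$$

For an auxiliary cube $B'$, let $l_k^{B'}$ be the $k$th term of Proposition 3 applied to $X_{B'}$. Lemmas 1 and 2.3 give

$$l_k\le\liminf_{|B'|\to\infty}|B'|^{-1/2}l_k^{B'}.$$

A sum of lower limits is at most the lower limit of the sum. Therefore $\sum_kl_k\le\sigma\log^{3/2}(T/\varepsilon)/N$.

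Finally, $d_0\le\iota(T)$ by Proposition 2, and $\overline W_2(Y^\varepsilon,X)\le\sqrt{c\varepsilon}$. This proves (4). The first limit in (5) follows from Lemma 2.3 and $\iota(T)\to\sigma_{\rm s}$. The second then follows from Proposition 1. ∎

### C.3. Proposition 4: Exact score on a finite image

The preceding recursion, applied to $W_2$ on $B$, gives the upper bound in (4) for $|B|^{-1/2}W_2(\hat Y^N,X_B)$, without its last term.

For the lower bound, each step is nonexpansive. So $\hat Y^N$ is a $\sqrt{(N+1)T}$-Lipschitz function of $(G^0,\dots,G^N)$. By the Gaussian Poincaré inequality, its covariance is at most $(N+1)T\,I$.

Let $P_j$ be convolution by $k_j$, restricted to the sites whose stencil lies in $B$. By (1), its operator norm is at most $1$, and $|P_j|^2\le c|B||k_j|^2$. Since $X$ is centered, every coupling satisfies

$$(\mathbb E|X_B-\hat Y^N|^2)^{1/2}\ge\big(\mathbb E|P_j(X_B-\hat Y^N+\mathbb E\hat Y^N)|^2\big)^{1/2}\ge(\mathbb E|P_jX_B|^2)^{1/2}-|k_j|\sqrt{c(N+1)T|B|}.$$

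Divide by $|B|^{1/2}$ and let $R\to\infty$, then $j\to\infty$. The right side tends to $\lim_j\|k_j\star X\|=\sigma_{\rm s}$. ∎

## D. Proofs of Section 5

### D.1. Proposition 5: Area law

Restricting $U$ to its affine hull only lowers $q$, so we may assume that $U$ has a density. Then $(U,Y)$ has a density $e^{-\Phi}$ with $\Phi$ convex. Write $\mathcal H$ for differential entropy, which is finite for log-concave densities, and put $\mathcal H_0=\mathcal H(U,Y)=\mathbb E\Phi(U,Y)$.

Applying (F2) conditionally on $U$ gives $\nabla_y^2\Phi\preceq I/u$. Integration by parts in $y$ gives

$$\mathbb E\nabla_y\Phi(U,Y)=0,\qquad\mathbb E\langle\nabla_y\Phi(U,Y),Y\rangle=n.$$

Let $(U',Y')$ be an independent copy of $(U,Y)$. Put $\kappa=\alpha/(1-\alpha)$ and

$$\tilde U=(1-\alpha)U+\alpha U',\qquad\tilde Y=Y+\kappa(Y-Y').$$

Since $\mathbb E|Y-Y'|^2=2(V+nu)$, Taylor's formula yields

$$\mathbb E\Phi(U,\tilde Y)\le\mathcal H_0+\kappa n+\kappa^2(n+V/u).$$

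We have $(\tilde U,Y)=(1-\alpha)(U,\tilde Y)+\alpha(U',Y')$. Convexity and $\alpha\le1/2$ then give

$$\mathbb E\Phi(\tilde U,Y)\le\mathcal H_0+\alpha n+2\alpha^2(n+V/u).\tag{10}$$

For a lower bound, note that $\mathbb E\Phi(\tilde U,Y)-\mathcal H(Y)$ is the cross-entropy of the law of $\tilde U$ given $Y$ with respect to that of $U$ given $Y$. Cross-entropy is at least entropy, so

$$\mathbb E\Phi(\tilde U,Y)-\mathcal H(Y)\ge\mathcal H(\tilde U\mid Y)\ge\mathcal H(\tilde U\mid Y,U)=\mathcal H(U)+q\log\alpha.$$

Combine this with (10) and $I(U;Y)=\mathcal H(U)+\mathcal H(Y)-\mathcal H_0$. ∎

### D.2. Theorem 3: Universal patch size

Let $U$ be given by locality, take all noise independent of $(U,X)$, and write $Y=Y_B^t$. Conditional independence gives $\mathbb E[X_B\mid Y^t,U]=\mathbb E[X_B\mid Y,U]$. By nesting of the projections,

$$|B|\,\eta_R(t)^2\le\mathbb E\big|\mathbb E[X_B\mid Y,U]-\mathbb E[X_B\mid Y]\big|^2.\tag{11}$$

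Split the noise into two independent halves:

$$Z=X_B+\sqrt{t/2}\,G',\qquad Y=Z+\sqrt{t/2}\,G''.$$

By symmetry, $\mathbb E[Z\mid X_B,Y,U]=(X_B+Y)/2$. The right side of (11) therefore equals

$$4\,\mathbb E\big|\mathbb E[Z\mid Y,U]-\mathbb E[Z\mid Y]\big|^2.$$

The law of $Z$ given $Y$ is $2/t$-strongly log-concave. The distance between two means is at most the $W_2$ distance between the laws, so (F4) gives

$$|B|\,\eta_R(t)^2\le4t\,I(U;Z\mid Y)\le4t\,I(U;Z).$$

The last inequality holds because $U,Z,Y$ form a Markov chain.

Apply Proposition 5 with $q\le b|B|/R$, $n=c|B|$, $V=\sigma^2|B|$, $u=t/2$ and $\alpha=1/R$. For $R\ge2$, we get

$$\frac{I(U;Z)}{|B|}\le\frac{b\log R+c}R+\frac{2c+4\sigma^2/t}{R^2}\le\frac{b\log R+2c}R+\frac{4\sigma^2}{tR^2}.$$

This proves (6).

If $h\le1$, then $h\sum_k\sqrt{t_k}\le h\sqrt T/(1-e^{-h/2})\le3\sqrt T$. Under the additional hypotheses, $\sigma\le1$ and $\iota(T)\le K\sqrt{c/T}$. Inserting (6) in (4) gives

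$$\overline W_2(\hat Y^N,X)\le K\sqrt{\frac cT}+\sqrt{c\varepsilon}+\frac{\log^{3/2}(T/\varepsilon)}N+6\sqrt{\frac{T(b\log R+2c)}R}+\frac{4\log(T/\varepsilon)}R.$$

Take $T=25\max(1,K^2)\,c/\gamma^2$ and $\varepsilon=\gamma^2/(25c)$. Choose $N$ and $R$ of the stated orders, with large enough constants. Then $h\le1$, and each of the five terms is at most $\gamma/5$. ∎
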